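\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\varr}{\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\begin{document}

\title{Sharp conditions for the compound Poisson approximation of a nearly
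critical INAR(1) model with batch immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an inhomogeneous INAR(1) process whose coefficients satisfy
$\varr_n\to1$ and $\sum(1-\varr_n)=\infty$, and which at time $n$ receives,
with probability $1-\varr_n$, a batch of immigrants with a fixed size
distribution. Its law is asymptotically compound Poisson in total variation
for every batch distribution if and only if $\sum(1-\varr_n)^2<\infty$.
If this series diverges, we construct a batch distribution for which, along a
subsequence, the distance from the class of all infinitely divisible laws
tends to $1-1/\ee$, the largest value that this distance can take. A finite
moment of order $1/2$ of the logarithm of the batch size ensures the
approximation for all such coefficient sequences, and no smaller order does.
For $1-\varr_n\asymp n^{-\beta}$, $0<\beta\leq1/2$, we give a sufficient tail
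condition in which $o$ cannot be replaced by $O$.

\emph{Keywords:} INAR(1) model; nearly critical branching process; compound
Poisson approximation; infinitely divisible law; total variation; lower bound

\emph{AMS 2020 Subject Classification:} Primary 60J80, Secondary 60E07; 60F05
\end{abstract}

\section{Introduction}

For $x\in[0,1]$ and a random variable $N$ with values in $\ZZ_+$, let
$x\circ N$ be the number of survivors among $N$ individuals who survive
independently with probability $x$. This is the thinning of Steutel and van
Harn \cite{SH}. We study the inhomogeneous INAR(1) process
\begin{equation}\label{model}
 X_0=0,\qquad X_n=\varr_n\circ X_{n-1}+\vare_n,\quad n\in\NN,
\end{equation}
in which all thinnings and all immigrations $\vare_n$ are independent. Put
$\delta_n:=1-\varr_n$. Throughout the paper, $\varr_1\in[0,1)$,
\begin{equation}\label{critical}
 0<\varr_n<1\quad(n\geq2),\qquad \delta_n\to0,\qquad
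 \sum_{n=1}^\infty\delta_n=\infty,
\end{equation}
and
\begin{equation}\label{batch}
 \PP(\vare_n=0)=1-\delta_n,\qquad
 \PP(\vare_n=j)=\delta_n\,\nu\{j\},\quad j\in\NN.
\end{equation}
Here $\nu$ is a probability measure on $\NN$, called the \emph{batch
distribution}, and $\zeta$ will denote a random variable with law $\nu$.

Gy\"orfi, Isp\'any, Pap and Varga \cite{GIPV} introduced the nearly critical
model \eqref{model}, \eqref{critical} with general immigration, and proved
Poisson and compound Poisson limit theorems for it. Their theorems require in
particular that $\EE\vare_n/\delta_n$ have a finite limit. The extensions to
other offspring laws by Kevei \cite{K} and by Kevei and Kubatovics \cite{KK}
also impose moment conditions on the immigration; for several types see
Gy\"orfi et al.\ \cite{GIKP}. However, Example~1 of \cite{GIPV}, which is
\eqref{batch} with $\delta_n=1/n$ and $\nu\{j\}=1/(j(j+1))$, has infinite mean
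and still has a compound Poisson limit. We ask how heavy the batches may be
before $X_n$ ceases to be approximately compound Poisson.

A limit law exists exactly when $\EE\log\zeta<\infty$ (Lemma~\ref{limit}).
But the proofs in \cite{GIPV} first compare $X_n$ with a compound Poisson law
depending on $n$, and this comparison is meaningful for every $\nu$. Let
$d(F,G):=\sup_C|F(C)-G(C)|$ be the total variation distance, and put
\[
 \Delta(X):=\inf\bigl\{d(\cL(X),G):
 G\text{ is an infinitely divisible law on }\RR\bigr\}.
\]
Our upper bounds for $\Delta$ are all achieved by compound Poisson laws on
$\ZZ_+$. One always has $\Delta(X)\leq1-1/\ee$. We show that
\[
 \Delta(X_n)\to0\ \text{ for every }\nu
 \quad\Longleftrightarrow\quad\sum_{n=1}^\infty(1-\varr_n)^2<\infty,
\]
and that, when the series diverges, $\limsup\Delta(X_n)=1-1/\ee$ for a
suitable $\nu$. If $\delta_n\asymp n^{-\beta}$, the critical tail is
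\begin{equation}\label{tail}
 \omega_\beta(x):=
 \begin{cases}
  (\log x)^{-(1-2\beta)/(2-2\beta)},&0<\beta<1/2,\\
  (\log\log x)^{-1/2},&\beta=1/2.
 \end{cases}
\end{equation}
That is, $\PP(\zeta>x)=o(\omega_\beta(x))$ implies $\Delta(X_n)\to0$, whereas
$\PP(\zeta>x)=O(\omega_\beta(x))$ allows $\limsup\Delta(X_n)=1-1/\ee$.

The variable $X_n$ is a sum of independent terms which differ from zero with
small probabilities, say $p_k$. Le Cam \cite{LC} bounded the distance of such
a sum from the accompanying compound Poisson law by $\sum p_k^2$. Zaitsev
\cite{Z83} obtained the bound $C\max p_k$ in the Kolmogorov distance, so in
that distance no condition on $\nu$ is needed. If the nonzero terms have a
common law, the total variation bound improves to $\sum p_k^2/\sum p_k$ by
Barbour and Hall \cite{BH} and Michel \cite{M}. Thus
$\vare_1+\dots+\vare_n$ is asymptotically compound Poisson for every $\nu$,
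and the failure that we find is caused by the thinning. Further upper bounds
are given by Roos \cite{R} and surveyed by \v{C}ekanavi\v{c}ius and Novak
\cite{CN}.

Two earlier lower bounds are closest to ours. Ruzankin and Borisov \cite{RB}
proved the lower bound $1-\exp\{-\frac12\sum p_k^2(1-p_k)\}$ for the distance
between the whole path of Bernoulli partial sums and the accompanying Poisson
process. Zaitsev \cite{Z91} constructed a law whose convolution powers stay
away from all infinitely divisible laws in total variation. By Michel's bound,
rare summands cannot behave in this way if they are identically distributed.
Our lower bound concerns a single sum of rare integer-valued terms, holds
against all infinitely divisible laws, and has the exact constant. If
$\max p_k\to0$ and $\sum p_k^2\to s\in(0,\infty)$, then the largest possible
limit of $\Delta$ turns out to be
\begin{equation}\label{Psi}
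 \Psi(s):=1-\exp\bigl\{-\min(s/2,\,1)\bigr\}.
\end{equation}
We know of no earlier result of this kind. The upper bounds below are
applications of a classical coupling; the contribution is the lower bound.

The idea is to choose the batch sizes so that the arrival times of the largest
batches can be read off from the single number $X_n$. An infinitely divisible
approximation then produces many independent, identically distributed sets of
times whose union imitates the set of arrival times. These sets have to be
disjoint, because at most one batch arrives in each step. If all of them are
small, disjointness has probability at most about $\ee^{-s/2}$. If a few of
them are large, they must have the right total weight, and this has
probability at most about $\ee^{-1}$.

Section~2 contains two preparatory lemmas, and Section~3 the sufficient
conditions. In Section~4 we prove the lower bound for triangular systems of
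mixtures of binomial distributions. In Section~5 we transfer it to a single
INAR(1) process. The estimate for random sets is proved in the Appendix.

\section{Preliminaries}

For a finite measure $\mu$ on $\ZZ_+$, let $\CP(\mu)$ be the law with
generating function $\exp\{\sum_j\mu\{j\}(z^j-1)\}$. We write
$[n]:=\{1,\dots,n\}$, $\EE[w;C]:=\EE(w\one_C)$ and
$\varr_{[k,n]}:=\varr_{k+1}\cdots\varr_n$, with $\varr_{[n,n]}=1$. Sorting the
population by time of arrival, as in \cite[Lemma 2]{GIPV}, gives
\begin{equation}\label{rep}
 X_n=\sum_{k=1}^nV_{n,k},\qquad V_{n,k}=\varr_{[k,n]}\circ\vare_k,
\end{equation}
with independent terms. The function
\[
 h(x):=1-\EE(1-x)^\zeta,\qquad x\in[0,1],
\]
is continuous, increasing and concave, and $h(x)\leq\EE\min(1,\zeta x)$. Put
\[
 r_{n,k}:=\PP(V_{n,k}\neq0)=\delta_kh(\varr_{[k,n]}),\qquad
 s_n:=\sum_{k=1}^nr_{n,k}^2 .
\]
By \eqref{critical}, $\varr_{[k,n]}\to0$ as $n\to\infty$ for each fixed $k$.
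As $\delta_k\to0$, it follows that
\begin{equation}\label{null}
 \max_{k\leq n}r_{n,k}\to0,\qquad\max_{k\leq n}\delta_k\varr_{[k,n]}\to0 .
\end{equation}
The intervals $I_{n,k}:=(\varr_k\varr_{[k,n]},\varr_{[k,n]}]$, $k\in[n]$, have
lengths $\delta_k\varr_{[k,n]}$ and partition $(\varr_1\cdots\varr_n,1]$.

The first lemma serves only to locate our results. It is the analogue of the
logarithmic moment criterion of Heathcote \cite{H} for homogeneous processes.

\begin{Lem}\label{limit}
If $\EE\log\zeta<\infty$, then $X_n$ converges in distribution to $\CP(\mu)$,
where $\mu\{j\}=\PP(\zeta\geq j)/j$ for $j\in\NN$. Otherwise $X_n\to\infty$ in
probability.
\end{Lem}

\begin{proof}
For $u\in(0,1]$ we have
$\EE(1-u)^{X_n}=\prod_k(1-\delta_kh(u\varr_{[k,n]}))$. The sum
$\sum_k\delta_kh(u\varr_{[k,n]})$ is the lower Riemann sum, over the intervals
$I_{n,k}$, of the non-increasing function $h(ux)/x$. Hence, by \eqref{null},
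\[
 -\log\EE(1-u)^{X_n}\to\int_0^u\frac{h(x)}x\,\dd x
 =\sum_{j=1}^\infty\mu\{j\}\bigl(1-(1-u)^j\bigr).
\]
The last series converges if and only if $\EE\log\zeta<\infty$.
\end{proof}

The second lemma is the usual coupling bound, with the choice of Poisson
parameters found in Serfling \cite{S}.

\begin{Lem}\label{upper}
Let $V$ be a sum of independent $\ZZ_+$-valued random variables
$V_1,\dots,V_n$ with $\PP(V_k\neq0)\leq p_k<1$. Then for some finite measure
$\mu$ on $\ZZ_+$,
\[
 d\bigl(\cL(V),\CP(\mu)\bigr)\leq
 \min\Bigl\{1-\ee^{-1},\;
 1-\prod_{k=1}^n\Bigl(1-\frac{p_k^2+p_k^3}2\Bigr)\Bigr\}.
\]
In a triangular system with $\max p_k\to0$ and $\sum p_k^2\to s\in[0,\infty)$,
the right hand side tends to $\Psi(s)$.
\end{Lem}

\begin{proof}
The first bound follows from the inequality of measures
$\CP(\cL(V))\geq\ee^{-1}\cL(V)$. For the second we may assume that
$\PP(V_k\neq0)=p_k$. Take independent Poisson variables $N_k$ with means
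$-\log(1-p_k)$. Then $V_k$ can be realized as a sum of $\min(N_k,1)$
independent variables with law $\cL(V_k\mid V_k\neq0)$. Using $N_k$ terms
instead gives a compound Poisson variable, which equals $V_k$ unless
$N_k\geq2$. Finally,
\[
 \PP(N_k\geq2)=\sum_{j=2}^\infty\frac{p_k^j}{j(j-1)}
 \leq\frac{p_k^2+p_k^3}2.\qedhere
\]
\end{proof}

\section{Compound Poisson approximation: sufficient conditions}

\begin{Thm}\label{sufficient}
Let $(X_n)$ satisfy \eqref{model}--\eqref{batch}. Assume one of the following:
\begin{enumerate}
 \item[\textup{(i)}] $\sum_n\delta_n^2<\infty$;
 \item[\textup{(ii)}] $\EE(\log\zeta)^{1/2}<\infty$;
 \item[\textup{(iii)}] $\delta_n\asymp n^{-\beta}$ with $0<\beta\leq1/2$, and
  $\PP(\zeta>x)=o(\omega_\beta(x))$ as $x\to\infty$.
\end{enumerate}
Then $d(\cL(X_n),\CP(\mu_n))\to0$ for some finite measures $\mu_n$ on $\ZZ_+$.
In particular, $\Delta(X_n)\to0$.
\end{Thm}

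\begin{proof}
By \eqref{null} and Lemma~\ref{upper}, it is enough to prove that $s_n\to0$.
Under (i) this follows by dominated convergence, since $r_{n,k}\leq\delta_k$.

Assume (ii), and let $\zeta'$ be an independent copy of $\zeta$. Then
\begin{align*}
 C_0:=\int_0^1\frac{h(x)^2}x\,\dd x
 &\leq\EE\int_0^1\min(1,\zeta x,\zeta'x)\frac{\dd x}x\\
 &=1+\EE\log\min(\zeta,\zeta')
 \leq1+\bigl(\EE(\log\zeta)^{1/2}\bigr)^2<\infty.
\end{align*}
On $I_{n,k}$, concavity gives $h(x)\geq xh(\varr_{[k,n]})/\varr_{[k,n]}$. So
this interval contributes at least $\delta_kh(\varr_{[k,n]})^2/2$ to $C_0$,
and for $n>K$,
\[
 s_n\leq\sum_{k\leq K}r_{n,k}^2+2C_0\sup_{k>K}\delta_k .
\]
Let $n\to\infty$ and then $K\to\infty$.

Assume (iii). The function $\psi(t):=h(\ee^{-t})$ is decreasing, and
\[
 \psi(t)\leq\PP(\zeta>\ee^{t/2})+\ee^{-t/2}=o(\omega_\beta(\ee^t))
 \qquad\text{as }t\to\infty.
\]
There is $c>0$ with $\varr_{[k,n]}\leq\exp\{-c(n-k)n^{-\beta}\}$ for all
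$k\leq n$. Treating $k\leq n/2$ and $k>n/2$ separately, we obtain
\begin{equation}\label{split}
 s_n\leq\psi\bigl(cn^{1-\beta}/2\bigr)^2\sum_{k\leq n}\delta_k^2
 +Cn^{-2\beta}+Cn^{-\beta}\int_0^{cn^{1-\beta}}\psi(t)^2\,\dd t .
\end{equation}
If $\beta<1/2$, then $\psi(t)^2=o(t^{-(1-2\beta)/(1-\beta)})$, the sum in
\eqref{split} is $O(n^{1-2\beta})$, and the integral is $o(n^\beta)$. If
$\beta=1/2$, then $\psi(t)^2=o(1/\log t)$, the sum is $O(\log n)$, and the
integral is $o(n^{1/2})$. In both cases $s_n\to0$.
\end{proof}

\section{Lower bound: the case of triangular systems}

The next theorem deals with triangular systems of mixtures of binomial
distributions, as in \cite[Theorems 3 and 6]{GIPV}. It shows that, for suitable
batch distributions, no infinitely divisible law improves on the limit in
Lemma~\ref{upper}.

\begin{Thm}\label{triangular}
For all large $n$, let $p_{n,1},\dots,p_{n,n}\in(0,1)$ and
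$0=x_{n,0}<x_{n,1}<\dots<x_{n,n}\leq1$ be given. Put $M_n:=\sum_kp_{n,k}$ and
$\gamma_n:=\min_k(x_{n,k}-x_{n,k-1})$. Assume that
\begin{enumerate}
 \item[\textup{(i)}] $\max_kp_{n,k}\to0$ and
  $\sum_kp_{n,k}^2\to s\in(0,\infty)$;
 \item[\textup{(ii)}] $A_n$ are integers with
  $A_n\geq n^{200M_n}\gamma_n^{-2}$.
\end{enumerate}
Then there are probability measures $\kappa_n$ on $\{A_n+1,\dots,2A_n\}$ with
the following property. Let
\[
 Z_n=\sum_{k=1}^nx_{n,k}\circ\zeta_{n,k}
\]
have independent terms, where $\zeta_{n,k}$ is $0$ with probability
$1-p_{n,k}$ and is drawn from $\kappa_n$ otherwise. Then
\[
 \Delta(Z_n)\to\Psi(s).
\]
Moreover, if $Z_n'$ are integer-valued and
$\PP(|Z_n'-Z_n|>A_n^{1/2})\to0$ along a subsequence, then
$\liminf\Delta(Z_n')\geq\Psi(s)$ along that subsequence.
\end{Thm}

\begin{Rem}
Choosing values without short linear relations, so that a sum determines its
terms, is an old device. In the language of additive combinatorics, the map
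$D$ below is an approximate Freiman homomorphism. The difficulty is that the
approximating law is arbitrary: its jumps may have either sign, and need not
resemble the summands of $Z_n$.
\end{Rem}

\begin{proof}
By Lemma~\ref{upper}, only the last assertion has to be proved. We take $n$
large and omit it from the notation. Assumption (i) implies $M\to\infty$. Put
\[
 m:=\Bigl\lfloor\Bigl(\frac13\log\frac1{\max_kp_k}\Bigr)^{1/2}\Bigr\rfloor,
 \qquad H:=n^4,\qquad W:=nA^{1/2},\qquad\theta:=\gamma/n .
\]
Then $m\to\infty$ and $\max_k p_k\leq\ee^{-3m^2}$. Since
$n\max_k p_k^2\geq s/2$, we have $n\geq\frac s2\ee^{6m^2}$. In particular,
$m^{4m}=o(n)$ and $m\theta<\gamma/2$.

\emph{Step 1: the batch sizes.}
Let $\cU$ be the set of vectors in $\{0,x_1,\dots,x_n\}^H$ which have at most
$2M$ nonzero coordinates, these coordinates being pairwise different. Then
$0\in\cU$, each element of $\cU$ has at most $n$ nonzero coordinates, and
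$|\cU|\leq(nH+1)^{2M}\leq n^{12M}$. We claim that there is
$a\in\{A+1,\dots,2A\}^H$ such that, for every vector
$c=u_1+\dots+u_4-u_5-\dots-u_8$ with $u_1,\dots,u_8\in\cU$,
\begin{equation}\label{separation}
 |c|_\infty>\theta\quad\Longrightarrow\quad|\ip ca|>8W .
\end{equation}
Indeed, choose $a$ uniformly at random. If $|c_j|>\theta$, then conditioning on
all coordinates of $a$ except $a_j$ gives
\[
 \PP(|\ip ca|\leq8W)\leq\frac{16W/\theta+1}A
 \leq\frac{17n^2}{\gamma A^{1/2}}\leq17n^{2-100M}.
\]
There are at most $n^{96M}$ vectors $c$, so the claim follows. Fix such an $a$,
and let $\kappa$ be the law of $a_J$ with $J$ uniform on $[H]$.

Let $T$ be the finite set of integers $t$ such that $|t-\ip ua|\leq W$ for some
$u\in\cU$. Different elements of $\cU$ differ by at least $\gamma$ in some
coordinate, so $u$ is unique by \eqref{separation}. Denote it by $D(t)$. For
$t_1,\dots,t_8\in T$, \eqref{separation} also yields
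\begin{equation}\label{Freiman}
 \sum_{i=1}^4t_i=\sum_{i=5}^8t_i\quad\Longrightarrow\quad
 \Bigl|\sum_{i=1}^4D(t_i)-\sum_{i=5}^8D(t_i)\Bigr|_\infty\leq\theta .
\end{equation}

\emph{Step 2: the common part of the two laws.}
Enlarging the probability space if necessary, write
$Z=\sum_{k\in B}x_k\circ a_{J_k}$. Here $B$ contains each $k\in[n]$
independently with probability $p_k$, and $J_1,\dots,J_n$ are uniform on $[H]$,
independent of each other and of $B$. Let $U:=\sum_{k\in B}x_ke_{J_k}$, where
$e_1,\dots,e_H$ is the standard basis of $\RR^H$. Given $B$ and the $J_k$, the
variable $Z$ has mean $\ip Ua$ and variance at most $2An$. By Chebyshev's
inequality and the choice of $H$, the event
\[
 \Omega_0:=\bigl\{|B|\leq2M,\ J_1,\dots,J_n\text{ are distinct},\
 |Z'-\ip Ua|\leq W\bigr\}
\]
has probability $1-o(1)$. On $\Omega_0$ we have $Z'\in T$ and $D(Z')=U$, and
the nonzero coordinates of $U$ are exactly the numbers $x_k$, $k\in B$.

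Let $G=G_n$ be any infinitely divisible law on $\RR$, and let $Y$ have law $G$.
Put
\[
 \phi(y):=\min\bigl\{1,\ \PP(\{Z'=y\}\cap\Omega_0)/G\{y\}\bigr\}
\]
if $G\{y\}>0$, and $\phi(y):=0$ otherwise. Then $\phi$ vanishes outside $T$.
Since $1-d(\cL(Z'),G)=\sum_{y\in\ZZ}\min(\PP(Z'=y),G\{y\})$, we have
\begin{equation}\label{overlap}
 \EE\phi(Y)\geq1-d(\cL(Z'),G)-o(1).
\end{equation}
Moreover, for every $C\subset\cU$,
\begin{equation}\label{domination}
 \EE[\phi(Y);\,Y\in T,\ D(Y)\in C]\leq\PP(\{U\in C\}\cap\Omega_0).
\end{equation}

\emph{Step 3: extending $D$ to the summands of $Y$.}
Write $Y=Y_1+\dots+Y_m$ with independent, identically distributed terms, and
put $\mathbf Y:=(Y_1,\dots,Y_m)$. We first find a deterministic set
$\cZ\subset\RR$ with $|\cZ|\leq m^4$ such that, outside an event of probability
$o(1)$, $Y\in T$ implies the existence of $z_1,\dots,z_m\in\cZ$ with
\begin{equation}\label{chain}
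 t_i:=Y_1+\dots+Y_i+z_{i+1}+\dots+z_m\in T,\qquad i=0,\dots,m.
\end{equation}

Let $\cH_0\subset\RR^m$ consist of the points whose coordinates have their sum
in $T$. For $i\in[m]$, let $\cH_i$ consist of those points of $\cH_{i-1}$ which
remain in $\cH_{i-1}$ with probability at least $m^{-2}$ when their $i$th
coordinate is replaced by a copy of $Y_1$. By Fubini's theorem,
$\PP(\mathbf Y\in\cH_{i-1}\setminus\cH_i)\leq m^{-2}$. Take $m$ lists, each
consisting of $m^3$ copies of $Y_1$, all independent of each other and of
$\mathbf Y$. If $\mathbf Y\in\cH_m$, try for $i=m,m-1,\dots,1$ to replace the
$i$th coordinate of the current point by a member of the $i$th list, so that
the new point lies in $\cH_{i-1}$. Each attempt fails with conditional
probability at most $(1-m^{-2})^{m^3}\leq\ee^{-m}$. Thus the probability that
$Y\in T$ and the procedure is not completed is at most $1/m+m\ee^{-m}$. Some
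realization of the lists satisfies the same bound, and we let $\cZ$ be the set
of its entries.

For each $y\in\cZ+T-T$ fix a representation $y=z(y)+t(y)-t'(y)$ with
$z(y)\in\cZ$ and $t(y),t'(y)\in T$, and put
\[
 g(y):=D(t(y))-D(t'(y))\in\RR^H.
\]
For all other $y\in\RR$ put $g(y):=0$. Similarly, whenever $z,z'\in\cZ$ and
$z-z'\in T+T-T-T$, fix a representation $z-z'=y_1+y_2-y_3-y_4$ with $y_i\in T$,
and put $f(z,z'):=D(y_1)+D(y_2)-D(y_3)-D(y_4)$. Let $F\subset[H]$ be the union
of
\begin{itemize}
 \item the supports of all the vectors $f(z,z')$;
 \item the supports of the vectors $D(t)$, where $t\in T$ is a sum of $m$
  elements of $\cZ$;
 \item the set of those $j$ for which $\PP(g(Y_1)_j\neq0)\geq1/(m^3n)$.
\end{itemize}
The set $F$ is deterministic. Since $\sum_j\PP(g(Y_1)_j\neq0)\leq2n$, we have
\begin{equation}\label{sizeF}
 |F|\leq4nm^8+nm^{4m}+2m^3n^2=o(n^3).
\end{equation}

Suppose that \eqref{chain} holds. Then $Y_i=z_i+t_i-t_{i-1}$ belongs to
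$\cZ+T-T$, and
\[
 z(Y_i)-z_i=t_i+t'(Y_i)-t_{i-1}-t(Y_i).
\]
Comparing this with the fixed representation of $z(Y_i)-z_i$, we get from
\eqref{Freiman}
\[
 \bigl|D(t_i)-D(t_{i-1})-g(Y_i)-f(z(Y_i),z_i)\bigr|_\infty\leq\theta .
\]
We sum over $i$. As $t_m=Y$, and as $D(t_0)$ and the vectors $f(z,z')$ vanish
outside $F$,
\begin{equation}\label{additive}
 \Bigl|D(Y)_j-\sum_{i=1}^mg(Y_i)_j\Bigr|\leq m\theta<\frac\gamma2
 \qquad\text{for all }j\notin F .
\end{equation}

\emph{Step 4: reduction to random sets.}
Let $\Omega_1$ be the event that
\begin{enumerate}
 \item[(a)] \eqref{chain} holds for some $z_1,\dots,z_m\in\cZ$;
 \item[(b)] $D(Y)$ vanishes on $F$;
 \item[(c)] for each $j\notin F$, at most one of $g(Y_1)_j,\dots,g(Y_m)_j$ is
  nonzero.
\end{enumerate}
By \eqref{domination} and \eqref{sizeF}, the event that $Y\in T$ and (b) fails
contributes at most $n|F|/H=o(1)$ to $\EE\phi(Y)$. The probability that (c)
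fails is at most
\[
 m^2\sum_{j\notin F}\PP(g(Y_1)_j\neq0)^2\leq m^2\frac{2n}{m^3n}=\frac2m .
\]
Together with Step 3, this shows that $w:=\phi(Y)\one_{\Omega_1}$ satisfies
$\EE w=\EE\phi(Y)-o(1)$.

Define independent, identically distributed random sets by
\[
 S_i:=\bigl\{k\in[n]:|g(Y_i)_j-x_k|<\gamma/2\text{ for some }j\notin F\bigr\},
 \qquad i\in[m].
\]
On $\Omega_1$ these sets are disjoint, and their union is
$\{k:x_k\text{ is a coordinate of }D(Y)\}$. Indeed, suppose that $j\notin F$
and $|g(Y_i)_j-x_k|<\gamma/2$. Then $g(Y_i)_j\neq0$, so (c) and
\eqref{additive} give $|D(Y)_j-x_k|<\gamma$, that is, $D(Y)_j=x_k$. The nonzero
coordinates of $D(Y)$ are distinct, so $k$ determines $j$, and by (c), $j$
determines $i$. Conversely, if $D(Y)_j=x_k$, then $j\notin F$ by (b), and (c)
and \eqref{additive} show that $k\in S_i$ for some $i$.

It now follows from \eqref{domination} that
$\EE[w;\,S_1\cup\dots\cup S_m=K]\leq\PP(B=K)$ for all $K\subset[n]$.
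Lemma~\ref{sets} of the Appendix gives $\limsup\EE w\leq1-\Psi(s)$. By
\eqref{overlap}, $\liminf d(\cL(Z_n'),G_n)\geq\Psi(s)$, and the laws $G_n$ were
arbitrary.
\end{proof}

\section{Lower bound: the case of a fixed batch distribution}

We now combine a sparse sequence of the measures $\kappa_n$ into one batch
distribution.

\begin{Thm}\label{main}
Let $(\varr_n)$ satisfy \eqref{critical}, assume that
$\sum_n\delta_n^2=\infty$, and let $s\in(0,\infty)$. Then there are a batch
distribution $\nu$ and integers $n_1<n_2<\cdots$ such that the process
\eqref{model}, \eqref{batch} satisfies
\[
 s_{n_\ell}\to s\qquad\text{and}\qquad\Delta(X_{n_\ell})\to\Psi(s)
 \qquad\text{as }\ell\to\infty .
\]
In particular, the choice $s=2$ gives $\limsup_n\Delta(X_n)=1-1/\ee$.
\end{Thm}

\begin{Rem}
By Theorem~\ref{sufficient}(i) and Theorem~\ref{main}, $\Delta(X_n)\to0$ holds
for every batch distribution if and only if $\sum_n(1-\varr_n)^2<\infty$. No
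regularity of $(\varr_n)$ beyond \eqref{critical} is needed.
\end{Rem}

\begin{proof}
Put $q_n:=(s/\sum_{k\leq n}\delta_k^2)^{1/2}$, so that $q_n\to0$. We apply
Theorem~\ref{triangular} with
\begin{equation}\label{choice}
 p_{n,k}:=q_n\delta_k,\qquad x_{n,k}:=\varr_{[k,n]},\qquad
 A_n:=\bigl\lceil n^{200M_n}\gamma_n^{-2}\bigr\rceil,\qquad k\in[n],
\end{equation}
and obtain the measures $\kappa_n$. Since $M_n\to\infty$, we have
$A_n\geq A_n\gamma_n\geq n^{200}$ for large $n$. Also
$\sum_{k\leq n}\delta_k^2\varr_{[k,n]}^2\to0$, by \eqref{null} and because
$\sum_k\delta_k\varr_{[k,n]}\leq1$. We can therefore choose a large $n_1$ with
$q_{n_1}\leq1/2$, and then $n_2<n_3<\cdots$ successively, so that
\begin{equation}\label{sparse}
\begin{gathered}
 q_{n_\ell}\leq\min\Bigl\{\frac{q_{n_{\ell-1}}}2,\frac1{\ell n_{\ell-1}}\Bigr\},
 \qquad 2n_\ell A_{n_{\ell-1}}\leq A_{n_\ell}^{1/2},\\
 A_{n_{\ell-1}}^2\sum_{k\leq n_\ell}\delta_k^2\varr_{[k,n_\ell]}^2
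 \leq\frac1\ell
\end{gathered}
\end{equation}
for all $\ell\geq2$. Let $\nu$ be the measure
$\sum_\ell q_{n_\ell}\kappa_{n_\ell}$, with the remaining mass
$1-\sum_\ell q_{n_\ell}\geq0$ placed at $1$. The intervals
$(A_{n_\ell},2A_{n_\ell}]$ are disjoint.

Let $n=n_\ell$ with $\ell\geq2$. Call a batch \emph{small} if its size is at
most $2A_{n_{\ell-1}}$, \emph{current} if its size is in $(A_n,2A_n]$, and
\emph{large} if its size exceeds $2A_n$. The number of individuals alive at
time $n$ who arrived in current batches is a variable $Z_n$ as in
Theorem~\ref{triangular}. By \eqref{sparse}, a large batch has arrived by time
$n$ with probability at most $2nq_{n_{\ell+1}}\leq2/\ell$. If none has arrived,
then
\[
 0\leq X_n-Z_n\leq2nA_{n_{\ell-1}}\leq A_n^{1/2}.
\]
Thus Theorem~\ref{triangular} gives $\liminf_\ell\Delta(X_{n_\ell})\geq\Psi(s)$.

Next we split $r_{n,k}=\PP(V_{n,k}\neq0)$ according to the type of the batch.
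Small batches contribute at most $2A_{n_{\ell-1}}\delta_k\varr_{[k,n]}$, and
large batches at most $2/(\ell n)$. Regarded as vectors indexed by $k\in[n]$,
both contributions have Euclidean norm tending to zero. Current batches
contribute between $(1-\ee^{-A_n\gamma_n})q_n\delta_k$ and $q_n\delta_k$. Hence
$s_{n_\ell}\to s$, and Lemma~\ref{upper} gives
$\limsup_\ell\Delta(X_{n_\ell})\leq\Psi(s)$.
\end{proof}

The same construction shows that the other two conditions of
Theorem~\ref{sufficient} are sharp as well.

\begin{Thm}\label{sharp}
Let $(\varr_n)$ satisfy \eqref{critical}, and assume that
$\delta_n\asymp n^{-\beta}$ with $0<\beta\leq1/2$. Then there is a batch
distribution such that
\[
 \PP(\zeta>x)=O(\omega_\beta(x))\qquad\text{and}\qquad
 \limsup_{n\to\infty}\Delta(X_n)=1-1/\ee .
\]
Consequently, for every $r\in(0,1/2)$ there is a process
\eqref{model}--\eqref{batch} with $\EE(\log\zeta)^r<\infty$ and
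$\limsup_n\Delta(X_n)=1-1/\ee$.
\end{Thm}

\begin{proof}
Take the distribution constructed in the proof of Theorem~\ref{main}, with
$s=2$. In \eqref{choice} we have
$\gamma_n\geq\varr_{[1,n]}\min_{k\leq n}\delta_k$, so
$\log(1/\gamma_n)=O(n^{1-\beta})$. By the Cauchy--Schwarz inequality,
$M_n\leq(2n)^{1/2}$. Therefore
\[
 \log A_n=O\bigl(n^{1/2}\log n+n^{1-\beta}\bigr).
\]
If $\beta<1/2$, then $\log A_n=O(n^{1-\beta})$ and
$q_n\asymp n^{-(1-2\beta)/2}$. If $\beta=1/2$, then $\log\log A_n=O(\log n)$
and $q_n\asymp(\log n)^{-1/2}$. In both cases $q_n=O(\omega_\beta(2A_n))$. For
$2A_{n_{\ell-1}}\leq x<2A_{n_\ell}$ it follows that
\[
 \PP(\zeta>x)\leq2q_{n_\ell}\leq C\omega_\beta(2A_{n_\ell})
 \leq C\omega_\beta(x).
\]
For the last assertion, take $\delta_n=n^{-\beta}$ with $\beta>0$ so small that
$(1-2\beta)/(2-2\beta)>r$.
\end{proof}

\begin{Ex}
For $\varr_n=1-1/n$, as in \cite[Example 1]{GIPV}, the process is
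asymptotically compound Poisson whatever the batch distribution is. For
$\varr_n=1-n^{-1/4}$ this is true if $\PP(\zeta>x)=o((\log x)^{-1/3})$, but
there is a batch distribution with $\PP(\zeta>x)=O((\log x)^{-1/3})$ for which
it is false. For the latter, along a subsequence, no infinitely divisible law
does asymptotically better than the trivial choice $\CP(\cL(X_n))$.
\end{Ex}

\noindent\textbf{Open Problem.}
Our conditions are sharp for classes of batch distributions; we do not claim
that they are necessary for an individual $\nu$. Also, the failure in
Theorems~\ref{main} and~\ref{sharp} is proved only along a subsequence. Is
there a process \eqref{model}--\eqref{batch} with $\liminf_n\Delta(X_n)>0$?

\section{Appendix}

We use the following theorem of Kleitman \cite{Kl}; for normed spaces see
Bollob\'as \cite[\S4]{B}. If $N$ vectors in a normed space have norm at least
$r>0$, then an open ball of radius $r/2$ contains at most
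$\binom N{\lfloor N/2\rfloor}$ of their $2^N$ subset sums, counted with
multiplicity. Passing to a quotient, the same holds for a seminorm. The first
lemma follows by the usual argument for the Kolmogorov--Rogozin inequality.

\begin{Lem}\label{center}
Let $v_1,\dots,v_m$ be independent, identically distributed random vectors with
finitely many values in a space with seminorm $\|\cdot\|$. If
$\PP(\|v_1+\dots+v_m-y\|<r/2)\geq1/3$ for some $y$ and some $r>0$, then $v_1$
has a possible value $v^*$ with $\PP(\|v_1-v^*\|\geq r)\leq9/m$.
\end{Lem}

\begin{proof}
Generate each $v_i$ by drawing two independent copies $v_i',v_i''$ and choosing
one of them with a fair coin. The number $N$ of indices with
$\|v_i'-v_i''\|\geq r$ is binomial with parameters $m$ and
$\vartheta:=\PP(\|v_1'-v_1''\|\geq r)$. Condition on all the copies and on the
coins of the other $m-N$ indices. Kleitman's theorem and the bound
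$\binom N{\lfloor N/2\rfloor}2^{-N}\leq(N+1)^{-1/2}$ give, if $\vartheta>0$,
\[
 \frac13\leq\EE(N+1)^{-1/2}\leq\Bigl(\EE\frac1{N+1}\Bigr)^{1/2}
 \leq(m\vartheta)^{-1/2}.
\]
Thus $\vartheta\leq9/m$, and we take for $v^*$ a suitable value of $v_1''$.
\end{proof}

\begin{Lem}\label{atom}
For each $n$, let $\xi_1,\dots,\xi_m$ be independent, identically distributed
random variables with values in $[0,C]$ and with $\PP(\xi_1\neq0)\leq9/m$,
where $C$ is fixed and $m=m_n\to\infty$. If $x>0$ and $\eta_n\to0$, then
\[
 \limsup_{n\to\infty}\PP(|\xi_1+\dots+\xi_m-x|\leq\eta_n)\leq\ee^{-1}.
\]
\end{Lem}

\begin{proof}
Every subsequence has a further subsequence along which the measures
$m\PP(\xi_1\in\cdot\,,\,\xi_1\neq0)$ converge weakly on $[0,C]$. Laplace
transforms show that the sums then converge in distribution to a variable $V$
which is the sum of a Poisson number $N$ of independent, identically
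distributed, strictly positive terms. By the portmanteau theorem it suffices to
bound $\PP(V=x)$. The partial sums of strictly positive terms equal $x$ for at
most one index. Hence
\[
 \PP(V=x)\leq\max_{j\geq1}\PP(N=j)
 \leq\max_{j\geq1}\frac{j^j\ee^{-j}}{j!}=\ee^{-1}.\qedhere
\]
\end{proof}

The last lemma is the source of the function $\Psi$. All objects in it depend
on $n$, and the limits may be taken along a subsequence.

\begin{Lem}\label{sets}
Let $B$ contain each $k\in[n]$ independently with probability $p_k\in(0,1)$.
Let $S_1,\dots,S_m$ be independent, identically distributed random subsets of
$[n]$, and let $w$ be a random variable with values in $[0,1]$. Assume that
\begin{enumerate}
 \item[\textup{(i)}] $m\to\infty$, $\max_kp_k\leq\ee^{-3m^2}$ and
  $\sum_kp_k^2\to s\in(0,\infty)$;
 \item[\textup{(ii)}] $w=0$ unless $S_1,\dots,S_m$ are pairwise disjoint;
 \item[\textup{(iii)}] $\EE[w;\,S_1\cup\dots\cup S_m=K]\leq\PP(B=K)$ for all
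  $K\subset[n]$.
\end{enumerate}
Then $\limsup\EE w\leq\max(\ee^{-s/2},\ee^{-1})$.
\end{Lem}

\begin{proof}
Suppose the contrary. Passing to a subsequence, we find a constant
$\eta\in(0,1/6)$ with $\EE w\geq\max(\ee^{-s/2},\ee^{-1})+10\eta$. Relabel so
that $p_1\geq\dots\geq p_n$, and put $p:=(p_1,\dots,p_n)$.

\emph{Step 1: bounding the inclusion probabilities.}
Replace $w$ by its conditional expectation given $S_1,\dots,S_m$, and average
the resulting function over the permutations of its arguments. This preserves
(ii), (iii) and $\EE w$. Put $f(K):=\EE(w\mid S_1=K)$. The variables
$f(S_i)-\EE w$ are the projections of $w-\EE w$ onto mutually orthogonal
subspaces of $L^2$, so
$m\operatorname{Var}f(S_1)\leq\operatorname{Var}w\leq1/4$. Since $\EE w>1/3$,
Chebyshev's inequality gives $\PP(f(S_1)<\eta)\leq9/m$. Thus
\[
 \EE[w;\,f(S_i)<\eta\text{ for some }i]\leq9\eta .
\]
For nonempty $K$, symmetry, (ii) and (iii) yield
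\begin{align*}
 m\eta\,\PP(K\subset S_1,\ f(S_1)\geq\eta)
 &\leq\sum_{i=1}^m\EE[w;\,K\subset S_i]\\
 &\leq\EE[w;\,K\subset S_1\cup\dots\cup S_m]\leq\prod_{k\in K}p_k .
\end{align*}
Now replace $S_i$ by the empty set whenever $f(S_i)<\eta$, and replace $w$ by
$0$ whenever this happens for some $i$. The assumptions of the lemma still
hold. Writing $S$ for a set with the new common law, we have in addition
\begin{gather}
 \EE w\geq\max(\ee^{-s/2},\ee^{-1})+\eta,\label{contrary}\\
 \PP(K\subset S)\leq\frac1{m\eta}\prod_{k\in K}p_k
 \qquad\text{for }K\neq\emptyset.\label{inclusion}
\end{gather}
From now on $n$ is so large that $m\eta\geq1$.

\emph{Step 2: conditional intensities.}
Define vectors $\pi(S),b(S)\in\RR^n$ by
\[
 \pi_k(S):=\PP(k\in S\mid S\cap[k-1]),\qquad
 b_k(S):=\pi_k(S)\one_{\{\pi_k(S)\leq Lp_k\}},\qquad L:=\ee^{m^2+1}.
\]
By \eqref{inclusion} and $1-p_k\geq\ee^{-2p_k}$, for $j\in[n]$ and
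$K\subset[j]$,
\[
 \PP(S\cap[j]=K)\leq\prod_{k\in K}p_k
 \leq\PP(B\cap[j]=K)\exp\Bigl\{2\sum_{k\leq j}p_k\Bigr\}.
\]
So the relative entropy of $\cL(S\cap[j])$ with respect to $\cL(B\cap[j])$ is
at most $2\sum_{k\leq j}p_k$. By the chain rule it equals
\[
 \sum_{k\leq j}\EE\Bigl(\pi_k\log\frac{\pi_k}{p_k}
 +(1-\pi_k)\log\frac{1-\pi_k}{1-p_k}\Bigr).
\]
The expression in parentheses is nonnegative, and it is at least
$\pi_k\log(\pi_k/p_k)-\pi_k$. It is therefore at least $m^2(\pi_k-b_k)$, and
\[
 m^2\sum_{k\leq j}\EE(\pi_k-b_k)\leq2\sum_{k\leq j}p_k .
\]
Multiplying by $p_j-p_{j+1}\geq0$, where $p_{n+1}:=0$, and summing over $j$, we
get $\EE\ip p{\pi(S)-b(S)}\leq2m^{-2}\sum_kp_k^2$. Further, the coordinates of
$\one_S-\pi(S)$ are martingale differences, so
\[
 \EE\ip p{\one_S-\pi(S)}^2\leq\sum_kp_k^2\,\PP(k\in S)\leq\sum_kp_k^3
 =O(\ee^{-3m^2}).
\]
Consequently,
\begin{equation}\label{compensator}
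 \EE|\ip p{\one_S-b(S)}|=O(m^{-2}).
\end{equation}
We also note that, by \eqref{inclusion}, every fixed vector $u$ with
nonnegative coordinates satisfies
\begin{equation}\label{mean}
 \EE\ip u{b(S)}\leq\frac{\ip up}{m\eta}.
\end{equation}

\emph{Step 3: almost all the sets look alike.}
Introduce on $\RR^n$ the deterministic seminorm
\[
 \|u\|:=|\ip up|+\EE|\ip u{b(S)}| .
\]
Since $0\leq b_k\leq Lp_k$, a variance computation gives
\[
 \EE\|\one_B-p\|\leq(1+L)\Bigl(\sum_kp_k^3\Bigr)^{1/2}=O(\ee^{-m^2/2}).
\]
Put $v_i:=\one_{S_i}$ and $\cE_0:=\{\|v_1+\dots+v_m-p\|<m^{-3}/2\}$. By (ii),
(iii) and Markov's inequality, $\EE[w;\cE_0^c]\to0$. Hence
$\PP(\cE_0)\geq\EE w-o(1)>1/3$. Lemma~\ref{center} provides a deterministic
vector $v^*\in\{0,1\}^n$ such that the random set
\[
 I:=\{i\in[m]:\|v_i-v^*\|\geq m^{-3}\}
\]
contains each index with probability at most $9/m$. The event
$\cE:=\cE_0\cap\{|I|\leq\sqrt m\}$ thus satisfies
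\begin{equation}\label{event}
 \PP(\cE)\geq\EE w-o(1),
\end{equation}
and on this event
\begin{equation}\label{decomposition}
 \Bigl\|p-(m-|I|)v^*-\sum_{i\in I}v_i\Bigr\|\leq2m^{-2}.
\end{equation}
Put $\tau:=\ip{v^*}p$. As $\cE$ is not empty, \eqref{decomposition} gives
$(m-\sqrt m)\tau\leq s+o(1)$. Passing to a subsequence, we may assume that
$m\tau\to c\in[0,s]$. Then, again by \eqref{decomposition},
\begin{equation}\label{rest}
 \sum_{i\in I}\ip{v_i}p=s-c+o(1)\qquad\text{uniformly on }\cE .
\end{equation}

\emph{Step 4: the case $c<s$.}
Apply Lemma~\ref{atom} with $x=s-c$ and
$\xi_i:=\one_{\{i\in I\}}\min(\ip{v_i}p,2s)$. By \eqref{rest}, the truncation
has no effect on $\cE$ for large $n$, and we obtain
$\limsup\PP(\cE)\leq\ee^{-1}$. This contradicts \eqref{contrary} and
\eqref{event}.

\emph{Step 5: the case $c=s$.}
Fix one outcome in $\cE$, and let $N$ and $u$ be the values of $|I|$ and
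$\sum_{i\in I}v_i$ at this outcome. By \eqref{decomposition}, \eqref{mean} and
\eqref{rest},
\begin{equation}\label{typical}
 m\,\EE|\ip{p-mv^*}{b(S)}|\leq\frac2m+\frac{\ip up+N\tau}\eta\to0 .
\end{equation}
We estimate the total intensity of collisions,
\[
 \Lambda:=\sum_{i<j}\ip{v_i}{b(S_j)} .
\]
With $o_{\PP}(1)$ denoting terms that tend to zero in probability,
\begin{align*}
 \Lambda&\geq\sum_{i<j}\one_{\{i\notin I\}}\ip{v_i}{b(S_j)}
 =\sum_{i<j}\one_{\{i\notin I\}}\ip{v^*}{b(S_j)}+o_{\PP}(1)\\
 &=\sum_{j=1}^m(j-1)\ip{v^*}{b(S_j)}+o_{\PP}(1)
 =\sum_{j=1}^m\frac{j-1}m\ip p{b(S_j)}+o_{\PP}(1)\\
 &=\sum_{j=1}^m\frac{j-1}m\ip p{v_j}+o_{\PP}(1).
\end{align*}
To justify the four equalities, we bound the mean absolute error of each. The
first is at most $m^2m^{-3}$, by the independence of $S_i$ and $S_j$ and the
definition of the seminorm. The second is at most $9\tau/\eta$, by independence
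and \eqref{mean}. The third tends to zero by \eqref{typical}, and the fourth is
$O(1/m)$ by \eqref{compensator}. Since $\ip p{v_j}\geq\tau-m^{-3}$ for
$j\notin I$, we conclude that
\begin{equation}\label{collisions}
 \Lambda\geq(\tau-m^{-3})\Bigl(\frac{m-1}2-|I|\Bigr)+o_{\PP}(1)
 =\frac s2+o_{\PP}(1).
\end{equation}

Given $S\cap[k-1]$, the variable $\one_{\{k\notin S\}}\ee^{\pi_k}$ has mean
$(1-\pi_k)\ee^{\pi_k}\leq1$. Successive conditioning and $b_k\leq\pi_k$
therefore give, for every fixed $K\subset[n]$,
\[
 \EE\bigl[\exp\ip{\one_K}{b(S)};\ S\cap K=\emptyset\bigr]\leq1 .
\]
Apply this to $S_j$, conditionally on $S_1,\dots,S_{j-1}$ and with
$K=S_1\cup\dots\cup S_{j-1}$, for $j=m,m-1,\dots,2$. We obtain
\[
 \EE\bigl[\ee^\Lambda;\ S_1,\dots,S_m\text{ are pairwise disjoint}\bigr]\leq1 .
\]
By \eqref{collisions}, the sets are pairwise disjoint with probability at most
$\ee^{-s/2}+o(1)$. In view of (ii) this contradicts \eqref{contrary}, and the
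lemma is proved.
\end{proof}

\end{document}
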